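# Minimax Estimation of Monotone Additive Boundaries Under a Fixed Fraction of Diffuse Outliers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the estimation of a smooth additive production boundary, with slopes bounded away from zero, when a nonvanishing fraction of the sample consists of outliers. Outliers are called diffuse if their distribution is a mixture of smooth densities on lines along which no input rises and output does not fall. Such outliers may have a singular distribution, overlap the boundary, and form the majority of the sample. We assume that the input density is bounded above and below, and that efficiency has a polynomial conditional tail whose index lies between one and the smoothness of the line densities. We then determine the minimax uniform rate, including logarithmic factors, as a function of the fractions of arbitrary, diffuse, and conditionally diffuse outliers. Given the smoothness and the bounds defining the model, one shape constrained estimator attains this rate without knowing the fractions or the tail index. When there are no arbitrary outliers, it also gives an honest confidence band whose width is of optimal order. As an application, consider a sharp boundary of smoothness $\beta>1$ and a smooth input density, and replace any fixed fraction below one of the outputs by independent draws from an unknown distribution. The minimax rate is $n^{-\beta/(\beta+2)}$ with one input. With two or more inputs it is the faster, outlier-free rate $(\log n/n)^{\beta/(\beta+1)}$.

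**KEYWORDS:** Backfitting; Confidence band; Extreme quantile; Minimax rate; Robust estimation

## 1. Introduction

Efficiency analysis measures each firm against the upper boundary of a production set, and this boundary has to be estimated from observed inputs $X\in[0,1]^d$ and outputs $Y$. When every observation lies in the set, the attainable accuracy is well understood. Korostelev and Tsybakov (1993) and Härdle, Park, and Tsybakov (1995) developed the minimax theory. Jirak, Meister, and Reiß (2014) constructed adaptive estimators. Drees, Neumeyer, and Selk (2019), for $d=1$, and Selk, Tillier, and Marigliano (2022), for general $d$, obtained the uniform rate $(\log n/n)^{\beta/(\alpha\beta+d)}$. Here $\beta$ is the smoothness of the boundary and $\alpha$ is the tail index of efficiency. The case $\alpha=1$ is called a sharp boundary.

These rates deteriorate with $d$, and they are attained by envelopes that one erroneous record can ruin. The partial frontiers of Cazals, Florens, and Simar (2002) and Aragon, Daouia, and Thomas-Agnan (2005) are less sensitive; see Daouia and Gijbels (2011). At a fixed order, however, they target a different curve. As the order tends to its limit, they target the boundary of the contaminated support.

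Fang et al. (2020), building on Martins-Filho and Yao (2007) and Wang, Xue, and Yang (2020), addressed dimension and robustness together in the model

$$Y=g(X)R,\qquad g(x)=g_1(x_1)+\cdots+g_d(x_d),\qquad 0\le R\le 1. \tag{1}$$

They combined shape constrained quantile splines with a rule for deleting outliers. Their theory assumes an uncontaminated sample and gives a uniform rate no faster than $(\log n/n)^{\beta/(2\beta+2)}$. In their experiment with 5% outliers, the averaged squared error of the monotone estimator rises from 0.041 to 0.077 as $n$ goes from 100 to 500. They left confidence bands for future research. Their work thus raises a basic question: when the share of outliers does not vanish, can the true boundary still be recovered, how fast, and with what confidence?

For arbitrary outliers in the sense of Huber (1964), uniform consistency is impossible, by the argument of Chen, Gao, and Ren (2018). In this article we show that one dimension of smooth randomness in each outlier suffices, provided that it points in a direction in which no input rises and output does not fall. We call such outliers *diffuse*. They are *conditionally diffuse* if each input has a bounded density and the property survives conditioning on any one input.

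Let $\epsilon_0,\epsilon_1,\epsilon_2$ be the fractions of arbitrary, diffuse, and conditionally diffuse outliers. Assume that $\beta>1$, that the slopes of $g$ and the clean fraction are bounded away from zero, and that the input density is bounded above and below. Assume also that $1\le\alpha\le k$, where $k$ is the smoothness of the outliers along their directions. We prove that, for every fixed $d$, the minimax uniform rate is

$$\rho_n=\Big(\epsilon_0+\frac{\log n}{n}\Big)^{\frac{\beta}{\alpha\beta+1}}+\Big(\frac{\epsilon_1}{n}\Big)^{\frac{\beta}{(2\alpha-1)\beta+2}}+\Big(\frac{\epsilon_2\log n}{n}\Big)^{\frac{\beta}{(2\alpha-1)\beta+1}}. \tag{2}$$

Under these assumptions there are three main consequences.

1. For a sharp boundary, conditionally diffuse outliers do not change the rate, even if they form 99% of the sample. That rate is the square of the best bound of Fang et al. (2020) for clean data.
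2. For a sharp boundary and a smooth input density, if the erroneous outputs are independent of the inputs, estimation with several inputs is polynomially *easier* than with one.
3. When $\epsilon_0=0$, an honest uniform confidence band has width of order $\rho_n$ without knowledge of $\alpha$, $\epsilon_1$, or $\epsilon_2$. By contrast, an unknown fraction of arbitrary outliers forces much wider intervals even for a Gaussian mean (Luo and Gao 2024).

Structured contamination has been exploited in other problems. Examples are manifold estimation under uniform clutter (Genovese et al. 2012), density estimation with a smooth contaminating density (Liu and Gao 2019), and linear regression with clean covariates (d'Orsi, Novikov, and Steurer 2021; Diakonikolas et al. 2026). Here the target is a support boundary, and the contaminating distribution is unknown and need not have a density.

Our construction borrows several ideas. Filters with vanishing moments were used to find jumps and cusps by Wang (1995) and Raimondo (1998). Combining quantile levels follows Zou and Yuan (2008), and backfitting is classical (Buja, Hastie, and Tibshirani 1989). Refitting within shrinking bands resembles the localization of Awasthi, Balcan, and Long (2017). Two arguments are specific to this article. First, monotonicity allows one filter, applied to residuals, to remove every diffuse outlier distribution. Second, averaging extreme quantiles at geometric levels makes backfitting a contraction in the supremum norm, even with dependent inputs.

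Section 2 describes the model. Section 3 presents the estimator and the main theorems. Section 4 treats multiplicative boundaries, Section 5 discusses computation, and Section 6 concludes. The lemmas and proofs are in the Appendix.

## 2. Additive Boundary Model With Outliers

Fix $d\ge1$, $\beta>1$, an integer $k\ge1$, and $L\ge1$. Let $p$ be the largest integer strictly below $\beta$. Let $\mathcal G$ be the set of $p$ times differentiable functions $w$ on $[0,1]$ such that

$$1/L\le w'\le L,\qquad |w^{(p)}(s)-w^{(p)}(t)|\le L|s-t|^{\beta-p}. \tag{3}$$

If $\beta\ge2$, concavity may be added to this definition, and all results hold with or without it. The class $\mathcal G$ is closed under adding constants, so no intercept is needed. Write

$$\mathcal A=\Big\{\sum_{l=1}^d u_l(x_l):u_l\in\mathcal G\Big\},\qquad \mathcal A_0=\{u\in\mathcal A:1/L\le u\le L\}.$$

We observe $n$ independent pairs $(X_i,Y_i)$ with distribution

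$$P=\pi P_g+\epsilon_0Q_0+\epsilon_1Q_1+\epsilon_2Q_2,\qquad \pi=1-\epsilon_0-\epsilon_1-\epsilon_2. \tag{4}$$

The clean distribution $P_g$ follows (1), and $R$ may depend on $X$. The distribution $Q_0$ on $[0,1]^d\times\mathbb R$ is arbitrary. To describe $Q_1$ and $Q_2$, let

$$\mathcal V=\Big\{v\in\mathbb R^{d+1}:v_1,\dots,v_d\le0\le v_{d+1},\ \sum_j|v_j|=1\Big\}.$$

Take $z\in[0,1]^d\times\mathbb R$ and $v\in\mathcal V$, and let $\mathcal I=\{\tau:z+\tau v\in[0,1]^d\times\mathbb R\}$. A *line measure* is a measure of the form

$$\nu_{z,v,q}(E)=\int_{\mathcal I}1_E(z+\tau v)\,q(\tau)\,d\tau, \tag{5}$$

where $q\ge0$ and $|q^{(j)}|\le L$ on $\mathcal I$ for $0\le j\le k$.

**Definition 1.** A probability distribution $Q$ is *diffuse* if $Q=\int\nu_{z,v,q}\,d\Pi(z,v,q)$ for some probability distribution $\Pi$. It is *conditionally diffuse* if, for every $l\le d$, it has such a representation in which $v_l=0$ almost surely and $z_l$ has a density bounded by $L$.

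Both classes are convex, and the second is contained in the first. In the first class $\Pi$ is unrestricted. In particular it may depend on $g$, and the direction may change from one outlier to the next.

In examples (a)–(c), the inputs of an outlier have a density $f$ which, along with its partial derivatives up to order $k$, is bounded by $L$.

(a) *Unrelated outputs.* The output is independent of the inputs and has any distribution. This describes mismatched records, missing-value codes, and essentially the outliers simulated by Fang et al. (2020). Such outliers are diffuse, and they are conditionally diffuse when $d\ge2$.

(b) *Imputed outputs.* The output is an arbitrary, possibly random, function of the inputs that ignores at least one of them. Such outliers are diffuse. They are conditionally diffuse if at least two inputs are ignored.

(c) *Gross measurement errors.* Given the inputs, the output has a density whose derivatives in $y$ of orders $0,\dots,k$ are bounded by $L$. The dependence on the inputs is arbitrary. Such outliers are conditionally diffuse for every $d$.

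(d) *A corrupted input.* One input of an otherwise arbitrary record is replaced by an independent draw from a density on $[0,1]$ that obeys the bounds on $q$. Such outliers are diffuse.

To verify (a) and (b), let $x_j$ be an ignored input. Draw the other inputs uniformly, draw $y$ from its conditional distribution, take the line parallel to the $j$th axis, and let $q$ be the restriction of $f$ to that line. If two inputs are ignored, then $j\ne l$ can be arranged for every $l$. For (c) and (d), use lines parallel to the corrupted coordinate.

## 3. Methodology and Theory

Throughout, $\|\cdot\|$ is the supremum norm and $\operatorname{osc}(w)=\max w-\min w$.

### 3.1. Methodology

The procedure uses an error probability $\gamma\in(0,1)$, integers $K,b$, and positive constants $A,\delta_0,\eta$. The last five depend only on $(d,\beta,k,L)$ and are fixed in the Appendix. We first define a smoother, a family of weights, and a filter.

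Fix a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,p$. For $w\in\mathcal G$, extend $w$ beyond $0$ and $1$ by its Taylor polynomials of degree $p$. Let $w^h$ be the convolution of the extension with the kernel at bandwidth $h$. For $u\in\mathcal A$, put $u^h=\sum_lu_l^h$.

Fix a $C^\infty$ function $\psi_0$ with values in $[0,1]$, compactly supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Let $x_I$ denote the midpoint of an interval $I$. For a box $B=I_1\times\dots\times I_d$, set

$$\psi_B(x)=\prod_j\psi_0\{(x_j-x_{I_j})/|I_j|\}.$$

Let $r=\lceil k\beta/(\beta-1)\rceil$. For $\delta>0$ and $|s|\le2\delta$, define

$$\phi_{\delta,s}(\xi)=\sum_{j=0}^r(-1)^j\binom rj\,1\{s\le\xi-4j\delta<2\delta\}. \tag{6}$$

The term $j=0$ counts residuals in $[s,2\delta)$. The other terms lie higher, where only outliers should occur, and they subtract an extrapolated count of the outliers in that window. Note that $|\phi_{\delta,s}|\le2^r$, and that $\phi_{\delta,s}(\xi)=1\{\xi\ge s\}$ for $\xi<2\delta$.

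**The pilot.** Partition $[0,1]^d$ into cubes of side $1/b$. Let $\mathcal N\subset\mathcal A_0$ be a finite $\eta/2$-net of $\mathcal A_0$, and put $h_0=\eta^{1/\beta}/K$. Call $u\in\mathcal N$ *supported* if, for every cube $B$, the average of

$$\psi_B(X_i)\,\phi_{\eta,-2\eta}\{Y_i-u^{h_0}(X_i)\}$$

over the first $\lfloor n/2\rfloor$ observations exceeds $\eta^{k+1/2}$. The pilot is a supported function with the largest integral. If none is supported, it is any member of $\mathcal N$.

**Updating one component.** An update takes a current estimate $u\in\mathcal A$, a scale $\delta\le\delta_0$, a coordinate $l$, a level $\gamma'$, and a fresh batch of $m$ observations. Partition $[0,1]$ into $N=\lceil K\delta^{-1/\beta}\rceil$ intervals $I$ of length $h=1/N$. Write $\psi_I$ for the weight of the box $\{x\in[0,1]^d:x_l\in I\}$, and let

$$\mathcal S=\{-2\delta+j\delta/K:0\le j\le4K\}.$$

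From the residuals $\xi_i=Y_i-u^h(X_i)$ of the batch, compute

$$M_I(s)=\sum_i\psi_I(X_i)\phi_{\delta,s}(\xi_i),\qquad V_I=\log n+\#\{i:X_{il}\in I,\ |\xi_i|\le(4r+2)\delta\} \tag{7}$$

for $s\in\mathcal S$, and put $M=\min_IM_I(-2\delta)$. The update is *accepted* if

$$M\ge A\log n\qquad\text{and}\qquad\sum_I\exp\{-M^2/(AV_I)\}\le\gamma'. \tag{8}$$

In that case, form the outlier-corrected extreme quantiles and their average,

$$T_{I,j}=\max\{s\in\mathcal S:M_I(s)\ge2^{-j}M\},\qquad T_I=\frac1K\sum_{j=1}^KT_{I,j}. \tag{9}$$

Replace $u_l$ by a function $u_l^+\in\mathcal G$ that comes within $\delta/K$ of the infimum in

$$\inf_{w\in\mathcal G}\ \max_I\,|w(x_I)-u_l(x_I)-T_I|. \tag{10}$$

Choosing from a countable dense subset of $\mathcal G$ makes this step measurable.

**Backfitting.** Start from the pilot, with $\delta=\delta_0$. Put $J=\lceil\log_2n\rceil$ and run rounds numbered $i=J,J-1,\dots,1$. In round $i$, update the coordinates $l=1,\dots,d$ in turn, each with

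$$m=m_i=\lfloor n/(4di^2)\rfloor,\qquad\gamma'=\gamma_i=\gamma/(40dKi^2).$$

If all $d$ updates are accepted, keep the result and halve $\delta$. Otherwise end the round at the first rejection, restore the estimate with which it began, and leave $\delta$ unchanged. The batches use fewer than $n/2$ observations in total.

Let $\hat g$ be the final estimate and let $\hat\Delta$ be one quarter of the final scale. By construction, $\hat g$ is additive and obeys the shape constraints.

### 3.2. Asymptotic Properties

We make the following assumptions.

**A1** The boundary $g$ belongs to $\mathcal A_0$.

**A2** Under $P_g$, model (1) holds and $X$ has a density with values in $[1/L,L]$. For some $\alpha\in[1,k]$, almost surely,
$$t^\alpha/L\le P_g(R\ge1-t\mid X)\le Lt^\alpha,\qquad 0\le t\le1.$$

**A3** In (4), $Q_1$ is diffuse, $Q_2$ is conditionally diffuse, and $\pi\ge1/L$.

Assumption A1 corresponds to the smoothness and strict monotonicity conditions of Fang et al. (2020), with $\beta=p+1$. Assumption A2 holds with $\alpha=1$ when $R$ is independent of $X$ and has a density bounded above and below. It also allows the distribution of efficiency to vary with the inputs, and no conditional quantile has to be constant. The distributions, the fractions, and $\alpha$ may all depend on $n$.

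**Theorem 1.** There are $C=C(d,\beta,k,L)$ and $n_0=n_0(d,\beta,k,L,\gamma)$ such that the following statements hold under A1–A3 for $n\ge n_0$.

(a) With probability at least $1-\gamma$, $\|\hat g-g\|\le C\rho_n/\gamma$. Moreover, $\|\hat g-g\|=O_p(\rho_n)$ uniformly over the model.

(b) If $\epsilon_0=0$, then with probability at least $1-\gamma$,
$$\|\hat g-g\|\le\hat\Delta\le C\rho_n/\gamma.$$

Since $\operatorname{osc}(\hat g_l-g_l)\le2\|\hat g-g\|$, the centered components converge at least as fast.

**Theorem 2.** There is $L_0=L_0(d,\beta,k)$ with the following property. For $L\ge L_0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $\alpha\in[1,k]$, and all fractions allowed by A3,

$$\inf_{\tilde g}\ \sup\ \Pr(\|\tilde g-g\|\ge c\rho_n)\ge1/4.$$

The infimum is over all estimators. The supremum is over all $(g,P)$ that satisfy A1–A3 with these parameters. When $\alpha=1$, the bound holds even if the clean $X$ and $R$ are known to be independent and uniform.

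Thus $\rho_n$ is the minimax rate. The center of a confidence band is an estimator, so for $\gamma<1/4$ the band $\hat g\pm\hat\Delta$ has worst-case width of optimal order. This holds simultaneously for all $\alpha$, $\epsilon_1$, and $\epsilon_2$ in the model with $\epsilon_0=0$.

**Corollary 1.** Let $\alpha=k=1$ and $L\ge L_0$, and fix $0<\epsilon\le1-1/L$. Suppose that A1 and A2 hold and that the input density has first partial derivatives bounded by $L$. Each output is replaced, with probability $\epsilon$, by an independent draw from an arbitrary unknown distribution. Then the minimax uniform rate is

$$n^{-\beta/(\beta+2)}\ \text{ if }d=1,\qquad(\log n/n)^{\beta/(\beta+1)}\ \text{ if }d\ge2.$$

For $\beta=2$, the rates are $n^{-1/2}$ and $(\log n/n)^{2/3}$. With one input, outliers concentrated near the level $g(x_0)$ obscure the boundary near $x_0$. With two inputs, each piece of $g_1$ appears at a whole range of output levels as $x_2$ varies, and the outliers cannot concentrate at all of them.

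This gain depends on additivity. For increasing boundaries of smoothness $\beta$ that need not be additive, the same outliers force an error of order at least $n^{-\beta/(\beta+d+1)}$, as shown in Remark 1 of the Appendix. In that model they cost at least one additional dimension.

The next result shows that the slope bound and the smoothness of the line densities cannot be dropped, and that no further line direction can be allowed.

**Proposition 1.** Let $\alpha=1$, $\epsilon_0=\epsilon_2=0$, and $\epsilon_1\in(0,1)$. For $L$ large enough, $g$ is not identified after any one of the following changes to the model:

(a) the slopes in (3) may be zero;

(b) one direction $v\notin\mathcal V\cup(-\mathcal V)$ with $\sum_j|v_j|=1$ is added to $\mathcal V$;

(c) the function $q$ in (5) is only required to be bounded by $L$.

In Fang et al. (2020), strict monotonicity makes the constrained and unconstrained estimators asymptotically equivalent. Under contamination it also identifies the boundary.

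## 4. Multiplicative Boundary Model

To allow interactions among inputs, Fang et al. (2020) also considered boundaries whose logarithm is additive. In that model $\log Y=\log g(X)+\log R$, and the procedure of Section 3 can be applied to $(X_i,\log Y_i)$.

**Theorem 3.** Suppose that outputs are positive, $\log g\in\mathcal A_0$, A2 holds with this $g$ in $Y=g(X)R$, and A3 holds for the distribution of $(X,\log Y)$. Then Theorem 1 and the displayed bound of Theorem 2 hold for the estimation of $\log g$.

Positivity of $\log g$ is a matter of choosing the unit of output. Examples (a), (b), and (d) of Section 2 are unaffected by taking logarithms of outputs. When $\epsilon_0=0$, exponentiating the band gives a band for $g$.

## 5. Implementation

For integer $\beta$, problem (10) can be solved to the required accuracy by linear programming. Write $w$ in the Bernstein basis of degree $D=n^2$, with coefficients $\theta_0,\dots,\theta_D$, and let $\Delta$ denote the forward difference. Impose

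$$1/L\le D\,\Delta\theta_j\le L,\qquad|D^\beta\Delta^\beta\theta_j|\le L,$$

together with $\Delta^2\theta_j\le0$ in the concave case.

At each point, $w^{(i)}$ is a convex combination of the numbers $\{D!/(D-i)!\}\Delta^i\theta_j$. The constraints therefore imply $w\in\mathcal G$. Conversely, the values of any member of $\mathcal G$ at the points $j/D$ satisfy the constraints, and its Bernstein polynomial approximates it within $O(n^{-2})$. This error is below $\delta/K$ for large $n$, because $\delta\ge\delta_0/(2n)$ throughout.

The only optimization problems are thus the pilot search, over a finite set that does not depend on $n$, and at most $d\lceil\log_2n\rceil$ linear programs of polynomial size. The tuning constants given by the proofs are very conservative, and we make no claim about performance in small samples.

## 6. Conclusion

Under A1–A3, a strictly increasing additive boundary can be recovered at a polynomial rate from a sample containing any fixed fraction below one of diffuse outliers. Formula (2) gives the exact order of the cost of each kind of contamination. For a sharp boundary, conditionally diffuse outliers cost only a constant factor. In the absence of arbitrary outliers, an honest band adapts to the contamination and to the tail index. Practical calibration of the constants and extension to several outputs remain to be studied.

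## Appendix: Lemmas and Proofs

Constants $c,C$ and those implicit in $\asymp$ depend only on $(d,\beta,k,L)$. In Lemmas 1–3 they do not depend on the tuning constants. We write $Q[f]=\int f\,dQ$ and take $\delta_0\le1/(4L)$.

Under $P_g$, put $U=g(X)-Y\ge0$. Assumptions A1 and A2 give

$$P_g(U\le t\mid X)\le Ct^\alpha\quad(t\ge0),\qquad P_g(U\le t\mid X)\ge ct^\alpha\quad(0\le t\le1/L). \tag{11}$$

### A.1. Preliminary Lemmas

**Lemma 1.** Let $w$ be a difference of two members of $\mathcal G$.

(a) If $\operatorname{osc}(w)\le2\delta\le2$, then $\|w'\|\le C\delta^{1-1/\beta}$.

(b) If $[0,1]$ is split into at least $p+1$ intervals $I$ of length $h$, then $\|w\|\le C\{\max_I|w(x_I)|+h^\beta\}$.

(c) For $f\in\mathcal G$, $h\le1$, and $1\le j\le r+1$,
$$\|f^h-f\|\le Ch^\beta,\qquad\|(f^h)'-f'\|\le Ch^{\beta-1},\qquad\|(f^h)^{(j)}\|\le Ch^{1-j}.$$

*Proof.* On an interval of length $\ell$, the function $w$ differs by at most $C\ell^\beta$ from its Taylor polynomial of degree $p$ at any point of the interval. Rescale the interval to unit length and use the equivalence of norms on polynomials of degree $p$. Taking $\ell=\delta^{1/\beta}$, after subtracting a constant from $w$, gives (a). Taking $\ell=(p+1)h$, with the norm given by the values at $p+1$ consecutive midpoints, gives (b).

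The same argument with $\ell=1$ bounds the derivatives of $f$ of orders $1,\dots,p$. The extension of $f$ therefore has a bounded first derivative on $[-1,2]$, and it keeps the Hölder bound in (3). Taylor's formula and the vanishing moments give the first two bounds in (c). For the third, place one derivative on $f$ and $j-1$ on the kernel. ∎

By (c), there is $K_0\ge p+1$ such that the following holds whenever $K\ge K_0$, $\delta\le1$, and $h\le\delta^{1/\beta}/K$. For every $u\in\mathcal A$,

$$\|u^h-u\|\le\delta/2,\qquad 1/(2L)\le(u_l^h)'\le2L. \tag{12}$$

**Lemma 2.** Let $u\in\mathcal A$, $h\le1/K_0$, and $\xi(x,y)=y-u^h(x)$. Let $\psi$ be smooth and compactly supported in $(0,1)^d$, with partial derivatives of each order $0\le j\le r$ bounded by $Ch^{-j}$. If $Q$ is diffuse, then for $\delta\le1$, $|s|\le2\delta$, and $t>0$,

$$|Q[\psi\,\phi_{\delta,s}(\xi)]|\le C\delta\{\delta^k+(\delta/h)^r\},\qquad Q(|\xi|\le t)\le Ct.$$

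If $Q$ is conditionally diffuse, then also $Q(x_l\in I,\ |\xi|\le t)\le C|I|t$ for every $l$ and every interval $I$.

*Proof.* Consider one line measure. Let $x(\tau)$ be the input part of $z+\tau v$, and put $\sigma(\tau)=\xi(z+\tau v)$. Since $v\in\mathcal V$, (12) gives

$$\sigma'(\tau)=v_{d+1}+\sum_{l\le d}|v_l|\,(u_l^h)'(x_l(\tau))\in[1/(2L),2L].$$

Hence $\{\tau\in\mathcal I:|\sigma(\tau)|\le t\}$ is an interval of length at most $4Lt$. Integration over $\Pi$ gives $Q(|\xi|\le t)\le Ct$. If $v_l=0$, the line meets $\{x_l\in I\}$ only when $z_l\in I$. This proves the last assertion.

The filter vanishes outside the interval on which $|\sigma|\le(4r+2)\delta$. On that interval, Taylor's formula gives $q=q_0+O(\delta^k)$, where $q_0$ is a polynomial with all derivatives bounded by $C$. The remainder contributes at most $C\delta^{k+1}$.

Let $\tau(\cdot)$ be the inverse of $\sigma$. By Lemma 1(c), the function $\sigma(h\,\cdot)/h$ has bounded derivatives of orders $1,\dots,r+1$, and its first derivative is bounded below. Thus $|\tau^{(j)}|\le Ch^{1-j}$ for $1\le j\le r+1$. Define

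$$F(t)=\psi(x(\tau(t)))\,q_0(\tau(t))\,\tau'(t)\quad\text{for }t\in\sigma(\mathcal I),$$

and $F=0$ elsewhere. At a finite endpoint of $\mathcal I$, the point $x(\tau)$ is on the boundary of the cube, near which $\psi$ vanishes. So $F$ is smooth, and $|F^{(r)}(t)|\le Ch^{-r}$ for $|t|\le(4r+2)\delta$. The contribution of $q_0$ is

$$\int\phi_{\delta,s}(t)F(t)\,dt=\int_s^{2\delta}\sum_{j=0}^r(-1)^j\binom rjF(t+4j\delta)\,dt.$$

The integrand on the right is an $r$th difference, so the integral is at most $C\delta(\delta/h)^r$ in absolute value. Integration over $\Pi$ completes the proof. ∎

### A.2. One Update

Consider an update with $K\ge K_0$ and $\|u-g\|\le\delta\le\delta_0$. Fix a decomposition $g=\sum_lg_l$, and put

$$e=g-u,\qquad e_l=g_l-u_l,\qquad e_{-l}=\sum_{j\ne l}e_j.$$

Under $P_g$ we have $\xi=(g-u^h)(X)-U\le3\delta/2$. The clean contribution to $EM_I(s)$ is therefore

$$\mu_I(s):=m\pi P_g[\psi_I1\{\xi\ge s\}]\asymp m\int\psi_I(x)\{(g-u^h)(x)-s\}_+^\alpha\,dx, \tag{13}$$

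by (11). Since $\delta/2\le g-u^h+2\delta\le7\delta/2$,

$$\mu:=\min_I\mu_I(-2\delta)\asymp mh\delta^\alpha. \tag{14}$$

**Lemma 3.** Suppose that the update is accepted and that

$$|M_I(s)-\mu_I(s)|\le2^{-K-1}M\qquad\text{for all }I\text{ and all }s\in\mathcal S. \tag{15}$$

Then there is a number $a\in[\min e_{-l},\max e_{-l}]$ such that $\|u_l^+-g_l-a\|\le C_1\delta/K$. The constant $C_1$ does not depend on $K$.

*Proof.* By additivity, $\sum_j\operatorname{osc}(e_j)=\operatorname{osc}(e)\le2\delta$. Lemma 1(a) and (c) show that, for $x_l\in I$,

$$|(g-u^h)(x)-e_l(x_I)-e_{-l}(x_{-l})|\le\omega:=C\delta/K.$$

Define

$$H(t)=\int\{e_{-l}(x_{-l})-t\}_+^\alpha\prod_{j\ne l}\psi_0(x_j-1/2)\,dx_{-l}.$$

When $d=1$, this means $e_{-l}=0$ and $H(t)=(-t)_+^\alpha$. The function $H$ does not depend on $I$, and (13) gives

$$c\,mh\,H(s-e_l(x_I)+\omega)\le\mu_I(s)\le C\,mh\,H(s-e_l(x_I)-\omega). \tag{16}$$

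The function $H$ is continuous, and it decreases strictly from infinity until it reaches zero. For each integer $j$, let $t_j$ solve $H(t_j)=2^{-j}\delta^\alpha$. The sequence $t_j$ is increasing. Since $H(\max e_{-l})=0$ and $H(t)\ge2^{1-d}(\min e_{-l}-t)_+^\alpha$,

$$\min e_{-l}-2^{(d-1-j)/\alpha}\delta\le t_j\le\max e_{-l}. \tag{17}$$

By (14) and (15), $M\asymp mh\delta^\alpha$. Also $T_{I,j}<2\delta$, because $M_I(2\delta)=0$. For $1\le j\le K$, (9) and (15) imply

$$\mu_I(T_{I,j})\ge2^{-j-1}M,\qquad\mu_I(T_{I,j}+\delta/K)\le2^{1-j}M.$$

Combining these with (16), we find an integer $j_0\ge1$, independent of $K$, such that

$$t_{j-j_0}-\omega-\delta/K\le T_{I,j}-e_l(x_I)\le t_{j+j_0}+\omega. \tag{18}$$

One such interval may have length of order $\delta$, but the lengths telescope. In the sum below, each increment $t_{i+1}-t_i$ is counted at most $2j_0$ times, so (17) gives

$$\sum_{j=1}^K(t_{j+j_0}-t_{j-j_0})\le2j_0(t_{K+j_0}-t_{1-j_0})\le C\delta.$$

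Put $\bar t=K^{-1}\sum_{j=1}^Kt_{j+j_0}$. Averaging (18) yields $|T_I-e_l(x_I)-\bar t|\le C\delta/K$ for every $I$. Since $\sum_{j\ge1}2^{-j/k}<\infty$, (17) also gives

$$\min e_{-l}-C\delta/K\le\bar t\le\max e_{-l}.$$

With $a=\max(\bar t,\min e_{-l})$, it follows that

$$\max_I|u_l(x_I)+T_I-g_l(x_I)-a|\le C\delta/K.$$

The function $g_l+a$ is feasible in (10). Hence $|u_l^+-g_l-a|\le C\delta/K$ at every midpoint. Lemma 1(b) and the bound $h^\beta\le\delta/K$ finish the proof. ∎

We now fix an integer $K\ge\max(K_0,16dC_1)$. From here on, constants may depend on $K$. In particular, $h\asymp\delta^{1/\beta}$.

**Lemma 4.** One can choose $\delta_0$, $A$, and constants $C_2,C_3$ so that the following holds for large $n$. Suppose that $u$ is fixed and that

$$\|u-g\|\le\delta,\qquad\delta_0/(2n)\le\delta\le\delta_0,\qquad\delta\ge\underline\delta:=C_2\,\epsilon_0^{\beta/(\alpha\beta+1)},\qquad1/n\le\gamma'<1.$$

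Then there is an event of probability at least $1-10K(\gamma'+n^{-3})$ on which

(a) acceptance of the update implies (15);

(b) the update is accepted if $\delta\ge C_3\,\rho_n\,n/(m\gamma')$.

*Proof.* Put $\theta=2^{-K-3}$. The choice of $r$ gives $(\delta/h)^r\le C\delta^k$. By Lemma 2 and (14),

$$|EM_I(s)-\mu_I(s)|\le Cm(\delta^{k+1}+\epsilon_0),\qquad\mu\asymp m\delta^{\alpha+1/\beta}.$$

Since $\alpha\le k$ and $\beta>1$, we may fix $\delta_0$ small and $C_2$ large so that this bias is at most $\theta\mu$ and $m\epsilon_0\le\mu$. For large $n$ we also have $N\le n$.

Let $\bar V_I=EV_I$, and define $\lambda>0$ by

$$\sum_I\exp(-\lambda^2/\bar V_I)=\gamma'. \tag{19}$$

The summands of $M_I(s)$ are bounded, and $\operatorname{Var}M_I(s)\le C\bar V_I$. Bernstein's inequality gives, for $z>0$,

$$\Pr\{|M_I(s)-EM_I(s)|>C(\sqrt{\bar V_Iz}+z)\}\le2\exp(-z).$$

Apply it with $z=\min(\lambda^2/\bar V_I,\,4\log n)$. Apply the same inequality to $V_I$ with $z=4\log n$, and recall that $V_I$ and $\bar V_I$ are both at least $\log n$. A union bound over $I$ and the $4K+1$ values of $s$ shows that, with the stated probability,

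$$|M_I(s)-\mu_I(s)|\le C(\lambda+\log n)+\theta\mu,\qquad V_I\asymp\bar V_I\qquad\text{for all }I,s. \tag{20}$$

The constants in (20) do not depend on $A$.

(a) Comparing (8) with (19) gives $\lambda+\log n\le CM/\sqrt A$ for $A\ge1$. Fix $A$ so large that the error in (20) is then at most $\theta(M+\mu)$. Taking $s=-2\delta$ gives $|M-\mu|\le\theta(M+\mu)$, so $\mu\le2M$. The error is thus at most $3\theta M$, which proves (15).

(b) Suppose that $\mu\ge C'(\lambda+\log n)$ for a sufficiently large constant $C'$. Then (20) gives $M\ge\mu/2$, $M\ge A\log n$, and $M^2/(AV_I)\ge\lambda^2/\bar V_I$. So (8) holds, and it remains to bound $\lambda$.

By (11) and Lemma 2, $\bar V_I\le w_0+w_I$, where $w_I$ is the contribution of $Q_1$ and

$$w_0=C(\log n+\mu+m\epsilon_2h\delta),\qquad\sum_Iw_I\le Cm\epsilon_1\delta.$$

For $t>0$,

$$\exp\{-t^2/(w_0+w_I)\}\le\exp\{-t^2/(2w_0)\}+2w_I/t^2.$$

The sum over $I$ is at most $\gamma'$ when $t^2=2w_0\log(2N/\gamma')+4\sum_Iw_I/\gamma'$. Therefore

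$$\lambda^2\le C\{(\log n+\mu+m\epsilon_2h\delta)\log n+m\epsilon_1\delta/\gamma'\}.$$

The required bound on $\mu$ follows if, for a large constant $C''$,

$$m\delta^{\alpha+1/\beta}\ge C''\log n,\qquad m\gamma'\delta^{2\alpha-1+2/\beta}\ge C''\epsilon_1,\qquad m\delta^{2\alpha-1+1/\beta}\ge C''\epsilon_2\log n.$$

All three exponents are at least one, and $n/(m\gamma')\ge1$. By (2), the three inequalities hold when $\delta\ge C_3\rho_nn/(m\gamma')$ and $C_3$ is large. ∎

### A.3. The Pilot

**Lemma 5.** One can choose $b$ and $\eta$ so that, if $\epsilon_0\le\eta^{k+1}$, the pilot satisfies $\|u-g\|\le\delta_0/4$ with probability tending to one, uniformly under A1–A3.

*Proof.* Given $b$, take $\eta\le1/L$ so small that $h_0\le1/b$. Lemma 2 then applies to every $\psi_B$, with constants independent of $b$ and $\eta$. The outliers contribute at most $C\eta^{k+1}$, in absolute value, to the mean of each pilot statistic.

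If $\|u-g\|\le\eta/2$, then $\|u^{h_0}-g\|\le\eta$ by (12). On every cube, the clean contribution is then at least

$$\pi P_g[\psi_B1\{U\le\eta\}]\ge cb^{-d}\eta^k.$$

If instead $u>g+3\eta$ throughout a cube, the clean contribution on that cube is zero. For $\eta$ small given $b$, the mean is thus at least $2\eta^{k+1/2}$ in the first case and at most $\eta^{k+1/2}/2$ in the second.

There are finitely many statistics, and each is an average of bounded variables. By Hoeffding's inequality, two statements hold with probability tending uniformly to one. Some $u$ within $\eta/2$ of $g$ is supported. Every supported $u$ satisfies $u\le g+3\eta$ somewhere in each cube.

Put $\zeta=3\eta+dL/b$. On this event the pilot satisfies $u-g\le\zeta$ everywhere and $\int(u-g)\ge-\eta/2$. Hence $\int|u-g|\le3\zeta$. Since $u-g$ is bounded and Lipschitz, $|u-g|\ge\|u-g\|/2$ on a set of volume at least $c\|u-g\|^d$. Thus $\|u-g\|\le C\zeta^{1/(d+1)}$. Choose $b$ large, and then $\eta$ small, to make this at most $\delta_0/4$. ∎

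### A.4. Proof of Theorem 1

*Step 1: the estimate cannot move far.* For any data, an accepted update has $|T_I|\le2\delta$. The function $u_l$ is feasible in (10), so $|u_l^+-u_l|\le5\delta$ at the midpoints. Lemma 1(b) gives $\|u_l^+-u_l\|\le C\delta$. A round that changes $u$ also halves $\delta$. Consequently, if $(u,\delta)$ is the state at the start of any round, then

$$\|\hat g-u\|\le C\delta. \tag{21}$$

In particular $\|\hat g-g\|\le C$ always. If $\epsilon_0>\eta^{k+1}$, then $\rho_n\ge c$ and (a) follows. Assume from now on that $\epsilon_0\le\eta^{k+1}$.

*Step 2: the good event.* Call an update *regular* if it starts with $\|u-g\|\le\delta$ and $\delta\ge\underline\delta$. This property is determined by earlier batches, so Lemma 4 applies conditionally on them. The probability that the conclusion of Lemma 5 fails, or that some regular update falls outside the event of Lemma 4, is at most

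$$o(1)+10dK\sum_{i=1}^J(\gamma_i+n^{-3})\le\gamma$$

for large $n$. We work on the complementary event.

*Step 3: contraction.* Suppose that a round starts with $\|u-g\|\le\delta/4$ and $\delta\ge\underline\delta$. Then $\sum_j\operatorname{osc}(e_j)\le\delta/2$ initially. By Lemmas 3 and 4(a), an accepted regular update of coordinate $l$ leaves that component with an error of oscillation at most $2C_1\delta/K$. It leaves a total error within $C_1\delta/K$ of $e_{-l}-a$, and $\|e_{-l}-a\|\le\operatorname{osc}(e_{-l})$.

By induction on $l$, after $l$ accepted updates,

$$\|u-g\|\le\sum_{j>l}\operatorname{osc}(e_j)+2lC_1\delta/K\le\delta/2+\delta/8.$$

So every update attempted in the round is regular. At $l=d$ the sum is empty, and the error is at most $\delta/8$. Whether or not the round is completed, it therefore ends with $\|u-g\|\le\delta/4$ for the resulting $u$ and $\delta$.

*Step 4: the final scale.* By Lemma 4(b), such a round, numbered $i$, is completed if $\delta\ge Ci^4\rho_n/\gamma$. Choose $\delta^*=C'\rho_n/\gamma$, with $C'\ge1$ so large that $2^{i-1}\delta^*\ge Ci^4\rho_n/\gamma$ for every $i\ge1$. Consider the statement

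$$\|u-g\|\le\delta/4\quad\text{and}\quad\delta\le2^i\delta^*\quad\text{at the start of round }i, \tag{22}$$

where $i=0$ denotes the final state. It holds for $i=J$, by Lemma 5 and because $\rho_n\ge1/n$. If it holds for $i$ and $\delta\ge\underline\delta$, then it holds for $i-1$. Indeed, either $\delta\le2^{i-1}\delta^*$ already, or the round is completed and $\delta$ is halved.

There are two possibilities. The first is that (22) holds for $i=0$, so that $\|\hat g-g\|\le\hat\Delta\le\delta^*/4$. The second is that some round starts with $\|u-g\|\le\delta/4$ and $\delta<\underline\delta$, and then (21) gives $\|\hat g-g\|\le C\underline\delta\le C\rho_n$. The second possibility cannot occur when $\epsilon_0=0$. This proves (b) and the first assertion of (a).

For the remaining assertion, fix $i_0\ge1$. In Step 2, exclude only failures of the pilot and of the rounds $i>i_0$. These have probability at most $\gamma/i_0+o(1)$. Run the induction down to $i_0$ and apply (21). This gives $\|\hat g-g\|\le C2^{i_0}\rho_n/\gamma$. Since $i_0$ is arbitrary, the uniform $O_p$ bound follows. ∎

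### A.5. Proof of Theorem 2

*The hypotheses.* Let $g^\circ(x)=1+\sum_l(x_l-x_l^2/4)$. For an interval $I\subset[0,1]$ of length $h$, put

$$\delta=\kappa h^\beta,\qquad b_I(x)=\delta\,\psi_0\{(x_1-x_I)/h\},\qquad g^I=g^\circ-b_I.$$

For a small constant $\kappa$ and $L\ge L_0$, these boundaries belong to $\mathcal A_0$. Their components are concave when $\beta\ge2$.

Let $X$ be uniform, and let $W$ be independent of $X$ with $\Pr(W\le t)=t^\alpha$ on $[0,1]$. Define the clean output by $Y=g^\circ(X)-W$ under $g^\circ$, and by

$$Y=g^I(X)-\max\{W/2,\ W-b_I(X)\}$$

under $g^I$. In both cases $Y\ge0$, and the distance to the boundary lies between $W/2$ and $W$. Hence A2 holds for $L\ge L_0$.

Let $p^\circ$ and $p^I$ be the two joint densities, and write $t=g^\circ(x)-y$. The densities agree for $t>2b_I(x)$. For $t<b_I(x)$ we have $p^I=0$. In between,

$$p^I=2\alpha\{2(t-b_I)\}^{\alpha-1}\le2\alpha t^{\alpha-1}=2p^\circ.$$

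Thus $|p^I-p^\circ|\le p^\circ1_F$, where $F=\{x_1\in I,\ 0\le t\le2\delta\}$. The set $F$ has volume $2h\delta$, and $p^\circ\le C\delta^{\alpha-1}$ on it.

Suppose that both hypotheses use the same outlier measure $\sum_j\epsilon_jQ_j$, and that on $F$ it dominates $D$ times Lebesgue measure, where $D\ge0$. The distributions $P^I$ and $P^\circ$ of one observation then satisfy

$$\mathrm{KL}(P^I,P^\circ)\le\chi^2(P^I,P^\circ)\le\int_F\frac{(\pi p^\circ)^2}{\pi p^\circ+D}\le C\min\{h\delta^\alpha,\ h\delta^{2\alpha-1}/D\}. \tag{23}$$

Unless stated otherwise, each $Q_j$ is the distribution $Q^\circ$ under which $X$ is uniform and $Y$ is an independent standard normal variable. It is conditionally diffuse for $L\ge L_0$.

We use two standard testing bounds (Tsybakov 2009, Chapter 2). Suppose that $N$ hypotheses are each within Kullback–Leibler divergence $\mathcal K$ of a common distribution. Then Fano's inequality bounds the maximal error probability below by $1-(\mathcal K+\log2)/\log N$. For two hypotheses with divergence at most $1/2$, the maximal error probability is at least $1/4$.

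In each case below the boundaries are $\delta$ apart, so a testing error of $1/4$ gives the estimation bound at radius $\delta/2$. Cases with a zero fraction are omitted.

*Case 1: sampling error.* Take $h=(\log n/n)^{1/(\alpha\beta+1)}$ and $N=\lfloor1/h\rfloor$ disjoint intervals. Then $\log N\ge c\log n$, and (23) gives $n\,\mathrm{KL}\le C\kappa\log n$. Fano's inequality applies for small $\kappa$.

*Case 2: conditionally diffuse outliers.* Take $h=(\epsilon_2\log n/n)^{1/\{(2\alpha-1)\beta+1\}}$ and $N=\lfloor1/h\rfloor$ disjoint intervals. We may use $D=c\epsilon_2$. Again $\log N\ge c\log n$ and $n\,\mathrm{KL}\le C\kappa\log n$.

*Case 3: diffuse outliers.* Take $h=(\epsilon_1/n)^{1/\{(2\alpha-1)\beta+2\}}$ and one interval $I$. Under $Q_1$, let $X$ be uniform. Given $X$, let $Y$ be uniform on the interval with center $g^\circ(x_I,X_2,\dots,X_d)$ and length $4h$. This output ignores $X_1$, so $Q_1$ is diffuse. Its support contains $F$, so we may use $D=\epsilon_1/(4h)$. Then $n\,\mathrm{KL}\le C\kappa\le1/2$, and the two-point bound applies to $g^\circ$ and $g^I$.

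*Case 4: arbitrary outliers.* We use the matching device of Chen, Gao, and Ren (2018). Take $h=\epsilon_0^{1/(\alpha\beta+1)}$ and one interval. For small $\kappa$,

$$\zeta:=\pi\int(p^I-p^\circ)_+\le Ch\delta^\alpha\le\epsilon_0.$$

Under $g^\circ$, let $\epsilon_0Q_0$ be $(\epsilon_0-\zeta)Q^\circ$ plus the measure with density $\pi(p^I-p^\circ)_+$. Under $g^I$, use the density $\pi(p^\circ-p^I)_+$ instead. The two distributions of the data are then identical.

The largest of the four values of $\delta$ is at least $c\rho_n$. This proves the displayed bound.

Finally, let $\alpha=1$ and let the clean $X$ and $R$ be independent and uniform. The clean density is now $1\{0\le y\le g(x)\}/g(x)$, so

$$|p^I-p^\circ|\le p^\circ\,(1_F+C\delta\,1\{x_1\in I\}).$$

This adds a term $Ch\delta^2$ to (23). It is absorbed, because $\delta\le1$ and $D\delta\le1$ in Cases 1–3. In Case 4 we still have $\zeta\le Ch\delta$. All four cases therefore go through. ∎

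### A.6. Remaining Proofs

*Proof of Corollary 1.* By example (a), Theorem 1 applies with $\epsilon_1=\epsilon$ when $d=1$, and with $\epsilon_2=\epsilon$ when $d\ge2$. For $d=1$, the outliers in Case 3 have outputs independent of the input. For $d\ge2$, the same is true of $Q^\circ$ in Case 1. These two cases give the matching lower bounds. ∎

*Remark 1.* If additivity is dropped in Corollary 1, replace $b_I$ by $\delta\psi_B$ for a cube $B$ of side $h$. The set $F$ then has volume $2h^d\delta$, and its outputs lie in an interval of length $Ch$. Let the erroneous outputs be uniform on that interval and independent of the inputs, so that $D=c\epsilon/h$. The calculation in (23) gives $\mathrm{KL}\le Ch^{d+1}\delta/\epsilon$. Taking $h=(\epsilon/n)^{1/(\beta+d+1)}$ gives a lower bound of order $n^{-\beta/(\beta+d+1)}$.

*Proof of Proposition 1.* Let $g(x)=1+\sum_l\theta_lx_l$ with $\theta_l\ge0$, and put $\zeta=\epsilon_1/(1-\epsilon_1)$. Let $X$ be uniform. Define $P_g$, $Q$, and $P$ by taking $Y$, given $X$, to be uniform on $[g-1,g]$, $[g,g+\zeta]$, and $[g-1,g+\zeta]$, respectively. Then

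$$P=(1-\epsilon_1)P_g+\epsilon_1Q=(1-\epsilon_1)P+\epsilon_1P.$$

For large $L$, the distribution $P_g$ satisfies A2 with boundary $g$, and $P$ satisfies A2 with boundary $g+\zeta$. It remains to make $g$ admissible and both $Q$ and $P$ diffuse in the modified model.

If $v_{d+1}=\sum_l\theta_lv_l$, the densities of $Q$ and $P$ are constant on each line of direction $v$ within $[0,1]^d\times\mathbb R$. By Fubini's theorem, both distributions are then mixtures of measures (5) with direction $v$ and bounded constant $q$.

For (a), take $\theta=0$ and $v=(-1,0,\dots,0)$. For (b), the numbers $-v_1,\dots,-v_d,v_{d+1}$ include a positive and a negative one, so $v_{d+1}=\sum_l\theta_lv_l$ has a solution with every $\theta_l>0$. For (c), take every $\theta_l=1$ and use vertical lines, on which both densities are bounded. ∎

*Proof of Theorem 3.* The proof of Theorem 1 uses the efficiency distribution only through (11). On the logarithmic scale, the distance to the boundary is $U=-\log R$. It satisfies (11), because A2 gives

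$$P_g(U\le t\mid X)\asymp\{1-\exp(-t)\}^\alpha.$$

For the lower bound, regard the boundaries and outputs constructed from $W$ in Section A.5 as logarithms. The resulting efficiency satisfies $\exp(-W)\le R\le\exp(-W/2)$. Hence $t^\alpha\le\Pr(R\ge1-t\mid X)\le(4t)^\alpha$ for $0\le t\le1$, and A2 holds once $L_0\ge4^k$. Cases 1–4 apply without change. ∎
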